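# Inconsistency of the Likelihood Ratio Test for Degree Correction

Claude

*Autonomous unpublished manuscript*

## Summary

One way to decide whether a network needs a degree-corrected block model is to compare its likelihood, summed over block assignments, with that of the ordinary block model, and to reject the latter when the ratio is large. We show that knowing the null distribution exactly does not make this test consistent. We consider Poisson block models with any fixed number $k\ge2$ of blocks, and any non-degenerate law of degree corrections bounded away from zero and infinity. We construct an open set of bounded-degree models in which applying the corrections to one block *lowers* the log-likelihood ratio, by an amount proportional to the number of nodes. The power of the parametric bootstrap then tends to zero, as does that of any test which evaluates a valid upper critical value at the fitted null model. A linear-time test detects the same alternatives. The examples come from a limit formula for networks with well-connected homogeneous cores and one sparse periphery. Within this family, allowing any number of cores, we find the largest peripheral degree at which the reversal can occur, with its sharp constant as the periphery becomes small.

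## 1. Introduction

The stochastic block model (Holland et al., 1983) gives all the nodes of a community the same expected degree. The degree-corrected model of Karrer & Newman (2011) lifts this restriction, at the price of one parameter per node. Yan et al. (2014) proposed choosing between the two by their log-likelihood ratio $\Lambda$, and showed that the usual $\chi^2$ calibration is unreliable for sparse graphs. They replaced it with the parametric bootstrap, and with a Gaussian approximation derived by assuming that both models settle on the same block assignment.

Later work has mostly studied other statistics. Lei (2016) and Du & Tang (2021) give spectral tests for graphs of growing degree. Mukherjee & Sen (2017) find detection thresholds for degree corrections with two symmetric blocks. Wang & Bickel (2017) analyze marginal likelihood ratios at growing degree, but in order to choose the number of blocks. Papamichalis & Ruane (2026) locate thresholds for Bayesian criteria in which the degree parameters are integrated out. Yanchenko et al. (2026) control the size of a split likelihood ratio. They leave its power for this problem open, because of the difficulty of following the blocks fitted under the wrong model. We know of no earlier result on whether $\Lambda$ itself gives a consistent test when the blocks are unknown.

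We show that it does not. For every $k\ge2$ there are bounded-degree Poisson block models in which making one block heterogeneous moves $\Lambda$ in the wrong direction, by order $n$. The bootstrap then retains the ordinary model with probability tending to one, although the degree sequence alone refutes every ordinary model with $k$ blocks. This limits what any better null theory can do for the one-sided test.

The cause is a feature pointed out by Zhu et al. (2014): the degree-corrected model cannot use degrees to classify nodes. Suppose a few low-degree nodes attach to two large, well-connected communities. If all the edges of such a node go to one community, the degree-corrected model can place it there, and save the cost of giving it a rare label. The ordinary model cannot, because the node's degree is too small. These savings are part of $\Lambda$. Heterogeneity gathers the peripheral edges onto fewer nodes, so that more nodes touch both communities. The savings lost can exceed the gain from fitting the degrees.

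We make this precise by computing the limit of $\Lambda/n$, under both hypotheses, for networks with high-degree homogeneous cores and one sparse periphery. The formula also shows how far the failure extends in this family. Let the periphery hold a fraction $\eta$ of the nodes, with corrections distributed as $\theta$, where $E\theta=1$. The largest mean peripheral degree at which the reversal occurs, for some arrangement of cores, is

$$\{1+o(1)\}\,\frac{\mathrm{pr}(\theta>1)}{E(\theta\log\theta)}\,\log\frac1\eta\qquad(\eta\to0).$$

The proofs combine the method of types (Csiszár, 1998) with the comparison of true and fitted partitions used by Bickel & Chen (2009) and Zhao et al. (2012). They make no assumption about the posterior distribution of the blocks.

## 2. Poisson Block Models

### 2.1. The Likelihood Ratio

There are $n$ nodes and $k=K+1$ blocks, numbered $0,\dots,K$. The assignments $G_u$ are independent with distribution $\gamma$. Given $G$ and the corrections $\theta$, the number of edges between $u<v$ is Poisson with mean $\theta_u\theta_v\omega_{G_uG_v}$. The number of loops at $u$ is Poisson with mean $\theta_u^2\omega_{G_uG_u}/2$, and all these counts are independent. Keeping the loops, as Karrer & Newman do, makes the likelihood used by Yan et al. exact. The ordinary model has $\theta\equiv1$.

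Let the graph $A$ have $m$ edges and degrees $d_u$. For an assignment $g$, let $n_r$ be the size of block $r$, and $m_{rs}$ the number of edges between blocks $r$ and $s$, doubled when $r=s$. Put $\kappa_r=\sum_sm_{rs}$ and $\Theta_r=\sum_{u:g_u=r}\theta_u$. Up to a factor depending only on $A$,

$$P(A,g;\gamma,\omega,\theta)=\prod_r\gamma_r^{n_r}\prod_u\theta_u^{d_u}\prod_{rs}\omega_{rs}^{m_{rs}/2}e^{-\Theta_r\Theta_s\omega_{rs}/2}.$$

The statistic of Yan et al. is

$$\Lambda=\log\frac{\sup_{\gamma,\omega,\theta}\sum_gP(A,g;\gamma,\omega,\theta)}{\sup_{\gamma,\omega}\sum_gP(A,g;\gamma,\omega,1)}.\tag{1}$$

Normalizing $\theta$ within the blocks of each $g$, as they do, changes this by $O\{\log(n+m)\}$; see §A.1.

### 2.2. Cores and a Periphery

Block $0$ will be the periphery and blocks $1,\dots,K$ the cores. A *design* consists of:

- a positive probability vector $\gamma$, with $\eta=\gamma_0\le1/2$;
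- a symmetric non-negative $K\times K$ matrix $S$, with no zero row and no two proportional rows;
- rates $\lambda_0,\dots,\lambda_K\ge0$, with $\mu=\sum_j\lambda_j>0$.

Here $\lambda_j$ is the mean number of edges from a peripheral node to block $j$. The *profiles* of the design are the probability vectors $p_0,\dots,p_K$ given by

$$p_{0j}=\frac{\lambda_j}\mu\quad(j\ge0),\qquad p_{i0}=0,\quad p_{ij}=\frac{\gamma_jS_{ij}}{\sum_{l\ge1}\gamma_lS_{il}}\quad(i,j\ge1).$$

Write the parameters of an ordinary model as $\psi=(\gamma',B)$, with block probabilities $\gamma'$ and $\omega=B/n$. Let $U(\delta,\rho)$ be the set of $\psi$ with

$$|\gamma'_j-\gamma_j|\le\delta,\quad|B_{0j}-\lambda_j/\gamma_j|\le\delta\quad(j\ge0),\qquad|B_{ij}/\rho-S_{ij}|\le\delta\quad(i,j\ge1).$$

These are the models near the design whose core degrees are of order $\rho$. For fixed $\rho$, expected degrees stay bounded as $n\to\infty$.

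A *correction law* $\nu$ is a distribution with mean one and compact support in $(0,\infty)$. The point mass at one is $\nu_0$. Under $Q_{\psi,\nu}$ we draw $G$, and then set $\theta_u=1$ in the cores. In the periphery we draw the $\theta_u$ independently from $\nu$ and rescale them to average one. Given $(G,\theta)$ this is a degree-corrected block model, normalized as in Yan et al. The ordinary model with the same parameters is $P_\psi=Q_{\psi,\nu_0}$.

## 3. The Limit of the Log Likelihood Ratio

Let $\theta\sim\nu$. Given $\theta$, let $X=(X_0,\dots,X_K)$ have independent Poisson coordinates with means $\theta\lambda_j$, and put $D=\sum_jX_j$. Write $q^X=\prod_jq_j^{X_j}$, with $0^0=1$ and $0\log0=0$. Define

$$\Gamma(\nu)=\sup_{w,q}\left\{\sum_{i\ge1}\gamma_i\log\frac{w_i}{\gamma_i}+\eta\,E\log\frac{w_0q^X+\sum_{i\ge1}w_ip_i^X}{\eta\,p_0^X}\right\},\tag{2}$$

where $w$ and $q$ range over probability vectors on $\{0,\dots,K\}$, and

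$$L(\nu)=\frac{1-\eta}2+\eta\,E\Big(D\log\frac D\mu\Big)+\Gamma(\nu).\tag{3}$$

**Theorem 1.** *Fix a design and a correction law $\nu$. For every $\varepsilon>0$ there are $\delta>0$ and $\rho_0$ such that the following hold with $Q_{\psi,\nu}$-probability tending to one as $n\to\infty$, uniformly over $\rho_0\le\rho\le n$ and $\psi\in U(\delta,\rho)$.*

*(a) $|\Lambda/n-L(\nu)|\le\varepsilon$.*

*(b) Every maximizer $\hat\psi$ of the denominator of (1) lies in $U(\varepsilon,\rho)$, after relabeling the blocks.*

The proof is in the Appendix. The first two terms of (3) are what one obtains if both models use the true assignment. The term $\Gamma$ is the saving available to the degree-corrected model from moving peripheral nodes into the cores. It is non-negative, as the choice $w=\gamma$, $q=p_0$ shows.

Following Yan et al., let $f(y)=E(V\log V)-y\log y$ for $V\sim\mathrm{Poi}(y)$. Jensen's inequality and $\log x\le x-1$ give $0\le f\le1$. Conditioning on $\theta$,

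$$L(\nu)-L(\nu_0)=\eta\{\mu E(\theta\log\theta)+Ef(\theta\mu)-f(\mu)\}+\Gamma(\nu)-\Gamma(\nu_0).\tag{4}$$

The term in braces is positive when $\nu\ne\nu_0$. Indeed, the second derivative of $E(V\log V)$ in $y$ is the mean second difference of $d\log d$, which is positive. With a single block there is no other term, and heterogeneity always raises the limit of $\Lambda/n$. With more blocks, the change in $\Gamma$ can outweigh it. We say that a design *reverses* $\nu$ if $L(\nu)<L(\nu_0)$.

## 4. Model Selection

Consider tests that reject the ordinary model when $\Lambda>t_n(\hat\psi)$, where $t_n$ does not depend on the order of the blocks. Call $t_n$ *valid* if, for every compact set $U$ of parameters and every $\varepsilon>0$,

$$\limsup_{n\to\infty}\ \sup_{\psi\in U}P_\psi\{\Lambda>t_n(\psi)+\varepsilon n\}<1.\tag{5}$$

This asks only that the critical value should not fall short of the null distribution by order $n$. The parametric bootstrap at level $\alpha\in(0,1)$ takes $t_n(\psi)$ to be the exact $1-\alpha$ quantile of $\Lambda$ under $P_\psi$. It is valid, and so is any critical value that is larger, or that differs from it by $o(n)$ locally uniformly.

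**Theorem 2.** *Let $k\ge2$, and let $\nu\ne\nu_0$ be any correction law. There are constants $l$ and $c>0$, and a non-empty open set of parameters $\psi$ with positive entries, not depending on $n$, for which the following hold as $n\to\infty$.*

*(a) $P_\psi\{\Lambda\ge(l+c)n\}\to1$, whereas $Q_{\psi,\nu}(\Lambda\le ln)\to1$.*

*(b) For every valid $t_n$, including the parametric bootstrap, $Q_{\psi,\nu}\{\Lambda>t_n(\hat\psi)\}\to0$.*

*(c) A test computable in time $O(n+m)$ has power tending to one against $Q_{\psi,\nu}$, and size tending to zero uniformly over all ordinary models with $k$ blocks.*

Part (a) also rules out deterministic penalties, such as that of AIC. No rule that compares $\Lambda$ with a fixed sequence of numbers can be consistent under both $P_\psi$ and $Q_{\psi,\nu}$.

We first reduce (a) and (b) to finding a reversing design.

**Proposition 1.** *Fix a design and $\nu$ with $L(\nu)\ne L(\nu_0)$. There are $\delta>0$ and $\rho_0$ such that the following holds for each fixed $\rho\ge\rho_0$ and $\psi\in U(\delta,\rho)$. If $L(\nu)<L(\nu_0)$, then (a) and (b) of Theorem 2 hold. If $L(\nu)>L(\nu_0)$, the power of the parametric bootstrap against $Q_{\psi,\nu}$ tends to one.*

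*Proof.* Let $4\varepsilon=|L(\nu)-L(\nu_0)|$. Theorem 1 for $\nu_0$ gives $\delta'>0$ such that, for large $\rho$,

$$\inf_{\psi'\in U(\delta',\rho)}P_{\psi'}\{|\Lambda/n-L(\nu_0)|\le\varepsilon\}\to1.$$

For large $n$, therefore, a valid $t_n$ is at least $n\{L(\nu_0)-2\varepsilon\}$ throughout $U(\delta',\rho)$. The bootstrap critical value is at most $n\{L(\nu_0)+\varepsilon\}$ there.

Now apply Theorem 1 to $\nu$ with tolerance $\min(\varepsilon,\delta')$, taking $\delta\le\delta'$. With probability tending to one, $\hat\psi\in U(\delta',\rho)$ and $|\Lambda/n-L(\nu)|\le\varepsilon$. Comparing these bounds proves both claims. ∎

### 4.1. Analysis of the Saving

Let $\bar\gamma_i=\gamma_i/(1-\eta)$ for $i\ge1$. For a probability vector $\sigma$ on the cores, put $R_\sigma=\sum_{i\ge1}\sigma_ip_i^X/p_0^X$. Let

$$\chi(\nu)=\mathrm{pr}(p_i^X>0\text{ for some }i\ge1).$$

This is the chance that the edges of a peripheral node are compatible with some core. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

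**Lemma 1.** *(a) For every design and correction law,*

$$\Big|\Gamma(\nu)-\sup_\sigma\big\{\eta E\log(1+R_\sigma/\eta)-(1-\eta)\mathrm{KL}(\bar\gamma\|\sigma)\big\}\Big|\le\eta.$$

*(b) Suppose that $\gamma_1=\dots=\gamma_K$, and that $p_{ij}\ge p_{0j}$ whenever $p_{ij}>0$. Then*

$$|\Gamma(\nu)/\eta-\chi(\nu)\log(1/\eta)|\le2+\log K.$$

*Proof.* Given $D$, the vector $X$ is multinomial with probabilities $p_0$. Hence $R'=q^X/p_0^X$ has mean at most one for every $q$, and so does $R_\sigma$.

Write $w_0=t$ and $w_i=(1-t)\sigma_i$. The expression in (2) becomes

$$(1-\eta)\log\frac{1-t}{1-\eta}-(1-\eta)\mathrm{KL}(\bar\gamma\|\sigma)+\eta E\log\frac{tR'+(1-t)R_\sigma}\eta.$$

The first term is at most $\eta-t$. The last fraction is at most $(1+R_\sigma/\eta)(1+tR'/\eta)$, and $\eta E\log(1+tR'/\eta)\le t$. This gives the upper bound in (a). For the lower bound take $t=\eta$ and $q=p_0$. The fraction is then at least $(1-\eta)(1+R_\sigma/\eta)$, and $\log(1-\eta)\ge-1$.

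For (b), use $\log(1+R_\sigma/\eta)\le1(R_\sigma>0)\log(1/\eta)+\log(1+R_\sigma)$ and $E\log(1+R_\sigma)\le\log2$. In the other direction take $\sigma=\bar\gamma$, for which $R_\sigma\ge1/K$ whenever $X$ is compatible with a core. ∎

### 4.2. Reversing Designs

*Three or more blocks.* Take equal cores and let $S$ be the identity. Let $\lambda_1=\lambda_2=\lambda$, with all other rates zero. A peripheral node is incompatible exactly when it touches both of the first two cores, so

$$\chi(\nu)=1-E(1-e^{-\theta\lambda})^2.$$

The function $(1-e^{-y})^2$ is strictly convex for $y<\log2$. Choose $\lambda>0$ so that $\theta\lambda<\log2$ on the support of $\nu$. Then $\chi(\nu)<\chi(\nu_0)$. By (4) and Lemma 1(b),

$$L(\nu)-L(\nu_0)=-\{\chi(\nu_0)-\chi(\nu)\}\,\eta\log(1/\eta)+O(\eta),$$

which is negative for small $\eta$.

*Two blocks.* Take $\eta=1/2$, $S=1$ and $\lambda_0=\lambda_1=\lambda$, with $\lambda$ small. By (2), $\Gamma(\nu)=(1+\lambda)\log2+\frac12\sup_{t,q}\Psi$, where

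$$\Psi=\log(1-t)+E\log\{tq^X+(1-t)1(X_0=0)\}.$$

With $s=E\theta^2$, put

$$z_0=\mathrm{pr}(X_0>0)=\lambda-\tfrac12s\lambda^2+O(\lambda^3),\qquad z_1=E\{X_11(X_0>0)\}=s\lambda^2+O(\lambda^3).$$

When $X_0=0$, the argument of the second logarithm in $\Psi$ lies in $[1-t,1]$. It equals one if also $X_1=0$. Hence $\Psi^\circ+\lambda\log(1-t)\le\Psi\le\Psi^\circ$, where

$$\Psi^\circ=\log(1-t)+z_0\log t+\lambda\log q_0+z_1\log q_1.$$

This is maximized at $t=z_0/(1+z_0)$ and $q_1=z_1/(\lambda+z_1)$. At that point $\lambda\log(1-t)=O(\lambda^2)$, so

$$
\begin{aligned}
\sup\Psi&=z_0\log z_0-(1+z_0)\log(1+z_0)+\lambda\log\frac{\lambda}{\lambda+z_1}+z_1\log\frac{z_1}{\lambda+z_1}+O(\lambda^2)\\
&=\lambda\log\lambda-\lambda-\tfrac12s\lambda^2\log(1/\lambda)+O(\lambda^2).
\end{aligned}
$$

Since $E(D\log D)=O(\lambda^2)$, we obtain

$$L(\nu)-L(\nu_0)=-\tfrac14\mathrm{var}(\theta)\,\lambda^2\log(1/\lambda)+O(\lambda^2),$$

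which is negative for small $\lambda$. With Proposition 1, these two constructions prove (a) and (b) of Theorem 2 throughout a set $U(\delta,\rho)$.

### 4.3. A Test That Succeeds

For (c) we use the moment determinant of Lindsay (1989). Put

$$M_j=\frac1n\sum_u\Big(1-\frac j{2k}\Big)^{d_u}\qquad(0\le j\le2k),$$

and reject when $\det(M_{i+j})_{i,j=0}^k>n^{-1/4}$.

We need the Poisson Poincaré inequality (Last & Penrose, 2017, ch. 18). For a square-integrable function $F$ of independent Poisson variables $V_e$, it states that

$$\mathrm{var}(F)\le\sum_eE(V_e)\,E\{(\nabla_eF)^2\},\tag{6}$$

where $\nabla_eF$ is the change in $F$ on adding one to $V_e$.

Condition on $(G,\theta)$. Let $\mu_u$ be the mean degree of $u$, let $l_u\le\mu_u/2$ be its mean number of loops, and write $t=j/(2k)$. Then

$$E(1-t)^{d_u}=\exp(-t\mu_u+t^2l_u)\le e^{-t\mu_u/2}.$$

By (6), $\mathrm{var}(M_j)\le Cn^{-2}\sum_ut^2\mu_ue^{-t\mu_u/2}\le C/n$ for an absolute constant $C$.

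Under any ordinary model, a node in a block of size $n_r$ has $l_u\le\mu_u/(2n_r)$, so $|E(1-t)^{d_u}-e^{-t\mu_u}|\le1/n_r$. Thus $M_j$ is within $O_p(n^{-1/2})$ of the $j$th moment of the empirical law of $e^{-\mu_u/(2k)}$. That law has at most $k$ atoms, so its moment determinant is zero. The size of the test therefore tends to zero uniformly.

Under $Q_{\psi,\nu}$ we have $l_u=O(1/n)$, and the $M_j$ converge to the moments of the limiting law of $e^{-\mu_u/(2k)}$. The limiting determinant is positive if that law has more than $k$ support points. The periphery supplies at least two. The cores supply $K$ more, unless $\psi$ lies on one of finitely many algebraic hypersurfaces. Removing these from the interior of $U(\delta,\rho)$ leaves a non-empty open set, and completes the proof of Theorem 2.

## 5. The Range of the Failure

The peripheral degrees in §4.2 are small. They can be made as large as we like, provided the periphery is correspondingly rare, and we can determine the trade-off.

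**Theorem 3.** *Fix a correction law $\nu\ne\nu_0$, and let $c_\nu=\mathrm{pr}(\theta>1)/E(\theta\log\theta)$.*

*(a) Every design, with any number of cores, that satisfies*

$$\mu E(\theta\log\theta)\ge\mathrm{pr}(\theta>1)\log(1/\eta)+4$$

*has $L(\nu)>L(\nu_0)$.*

*(b) For each $0<c<c_\nu$ there is a $k$ such that, for all small $\eta$, some design with $k$ blocks and $\mu=c\log(1/\eta)$ reverses $\nu$.*

By Proposition 1, near these designs and for large enough core degrees, the power of the bootstrap tends to one in case (a) and to zero in case (b).

*Proof.* (a) Reveal the edges of a peripheral node one at a time, as independent draws from $p_0$. Then $R_\sigma$ is a non-negative supermartingale starting at one. The function $\log(1+x/\eta)$ is increasing and concave, so $E\{\log(1+R_\sigma/\eta)\mid D\}$ is non-increasing in $D$. It follows that

$$e_\sigma(\theta)=E\{\log(1+R_\sigma/\eta)\mid\theta\}$$

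is non-increasing in $\theta$ and lies in $[0,\log(1+1/\eta)]$. For every $\sigma$, then,

$$Ee_\sigma(\theta)\ge\mathrm{pr}(\theta\le1)\,e_\sigma(1)\ge e_\sigma(1)-\mathrm{pr}(\theta>1)\log(1+1/\eta).$$

Apply Lemma 1(a) to both $\nu$ and $\nu_0$, and use (4):

$$\{L(\nu)-L(\nu_0)\}/\eta\ge\mu E(\theta\log\theta)-\mathrm{pr}(\theta>1)\log(1+1/\eta)-3.$$

The right side is positive, since $\log(1+1/\eta)\le\log(1/\eta)+1/2$.

(b) Take $K=J+1$ equal cores, with $J\ge2$. For $\mu>J\lambda$, set

$$\lambda_0=0,\qquad\lambda_1=\dots=\lambda_J=\lambda,\qquad\lambda_K=\mu-J\lambda.$$

Let $S$ have zero diagonal, with $S_{ij}=\lambda$ for distinct $i,j\le J$ and $S_{iK}=\mu-(J-1)\lambda$ for $i\le J$. Its rows have different zeros, so this is a design. For distinct $i,j\le J$,

$$p_{ij}=p_{0j},\qquad p_{iK}\ge p_{0K},\qquad p_{Kj}=1/J\ge p_{0j},$$

so Lemma 1(b) applies.

A peripheral node is compatible with core $i$ exactly when $X_i=0$. As $\mu\to\infty$ with $J$ and $\lambda$ fixed, therefore,

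$$\chi(\nu_0)-\chi(\nu)\to E(1-e^{-\theta\lambda})^J-(1-e^{-\lambda})^J.\tag{7}$$

Choose $a>1$ with $\mathrm{pr}(\theta>a)>cE(\theta\log\theta)$, and put $\lambda=(\log J)/a$. As $J\to\infty$, the quantity $(1-e^{-\theta\lambda})^J$ tends to one for $\theta>a$ and to zero for $\theta=1$. We can thus fix $J$ so that the limit $\zeta$ in (7) exceeds $cE(\theta\log\theta)$. With $\mu=c\log(1/\eta)$, equation (4) and Lemma 1(b) give

$$\frac{L(\nu)-L(\nu_0)}{\eta\log(1/\eta)}\to cE(\theta\log\theta)-\zeta<0\qquad(\eta\to0).\qquad∎$$

## 6. Conclusion

On networks with cores and a periphery, the likelihood ratio for degree correction adds together two quantities. One measures heterogeneity within blocks. The other measures how much the degree-corrected model saves by ignoring differences of degree between blocks. Heterogeneity raises the first, but can lower the second by more.

The Gaussian approximation of Yan et al. accounts only for the first quantity. In a reversing design $\Gamma(\nu_0)>\Gamma(\nu)\ge0$, so its critical value is too low by order $n$. Raising it enough to be valid removes all power against our alternatives. This does not conflict with their simulations, which use blocks of equal mean degree.

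Our results concern the Poisson model and tests that reject for large $\Lambda$. We make no claim about two-sided tests, or about corrections drawn from the same law in every block. The results are asymptotic, and the gap $c$ in our examples can be small. They leave open which alternatives $\Lambda$ detects outside this family.

## A. Behavior of $\Lambda$ with Cores and a Periphery

We prove Theorem 1. Write $\mathrm{dev}(x,y)=x\log(x/y)-x+y$, with $\mathrm{dev}(x,0)=\infty$ for $x>0$. This function is lower semicontinuous, and satisfies

$$(\sqrt x-\sqrt y)^2\le\mathrm{dev}(x,y)\le\frac{(x-y)^2}y,\qquad\mathrm{dev}\Big(\sum x_l,\sum y_l\Big)\le\sum\mathrm{dev}(x_l,y_l).\tag{A1}$$

A star marks counts under the true assignment $G$. In logarithmic sums, terms with a zero coefficient are omitted.

### A.1. Removing the Degree Parameters

For any partition $g$, define

$$\pi(g)=\prod_r\Big(\frac{n_r}n\Big)^{n_r},\qquad\ell_0(g)=\frac12\sum_{rs}m_{rs}\log\frac{m_{rs}}{n_rn_s},\qquad\ell_1(g)=\frac12\sum_{rs}m_{rs}\log\frac{m_{rs}}{\kappa_r\kappa_s}.$$

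For fixed $g$, the maximum of the ordinary likelihood is $\pi(g)e^{\ell_0(g)-m}$. That of the degree-corrected likelihood is $\pi(g)e^{\ell_1(g)-m}\prod_ud_u^{d_u}$, attained at

$$\theta_u=d_u,\qquad\gamma_r=n_r/n,\qquad\omega_{rs}=m_{rs}/(\kappa_r\kappa_s).$$

This maximizer depends on $g$ only through $(n_r,m_{rs})$, which takes at most $(n+1)^k(2m+1)^{k^2}$ values. The numerator of (1) is therefore within that factor of the sum of the separate maxima. The same is true if $\theta$ is normalized block by block. Hence

$$\Lambda=\sum_ud_u\log\frac{d_u}{\bar d_{G_u}}+\log Z_1-\log Z_0+O\{\log(n+m)\},\tag{A2}$$

where $\bar d_i=\kappa_i^*/n_i^*$ and

$$Z_1=\sum_g\frac{\pi(g)}{\pi(G)}e^{\ell_1(g)-\ell_1(G)},\qquad Z_0=\frac{\sum_gP(A,g;\hat\gamma,\hat\omega,1)}{\pi(G)e^{\ell_0(G)-m}}.$$

Both $Z_0$ and $Z_1$ are at least one.

### A.2. Regular Graphs

An assignment $g$ splits the nodes into *cells* $a=(i,r)$, consisting of the nodes with true block $i$ and label $r$. Let $h$ be this partition, with counts $n_a$, $\kappa_a$ and $m_{ab}$. Throughout, $a=(i,r)$ and $b=(j,s)$. Put

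$$m_{aj}=\sum_sm_{a(j,s)},\qquad Y_{rj}=m_{(0,r)j},\qquad Y_r=\sum_jY_{rj}.$$

Let $\beta_{aj}=n_a/n_i^*$ if $i\ge1$, and $\beta_{aj}=Y_{rj}/m_{0j}^*$ if $i=0$, with $0/0=0$. Define

$$T(g)=\frac12\sum_{a,b:\,(i,j)\ne(0,0)}\mathrm{dev}(m_{ab},\,m_{ij}^*\beta_{aj}\beta_{bi}),$$

and let $T_0(g)$ be the corresponding sum over $i=j=0$. Let $N(g)$ count the assignments with the same $(n_a)$ and $(Y_{rj})$ as $g$. For a peripheral node $u$, let $x_u$ be the vector of its edge counts to the true blocks, a loop counting twice.

Call a deterministic sequence of pairs $(A,G)$, with $n,\rho\to\infty$ and $\rho\le n$, *regular* if it has the following properties. Here $C_0$ is a large constant depending only on the design and $\nu$.

- **(R1)** $n_i^*/n\to\gamma_i$ for all $i$, and $m_{ij}^*/(\rho n)\to\gamma_i\gamma_jS_{ij}$ for $i,j\ge1$.
- **(R2)** The empirical law of the $x_u$ converges in total variation to that of $X$, and $\sum_{G_u=0}d_u^2\le C_0n$.
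- **(R3)** $n^{-1}\sum_{G_u\ge1}d_u\log(d_u/\bar d_{G_u})\to(1-\eta)/2$.
- **(R4)** $\sum_ge^{T(g)}/N(g)\le n^{C_0}$.

**Lemma A1.** *For every $\varepsilon'>0$ there are $\delta$ and $\rho_0$ such that, with probability tending to one uniformly over $\rho_0\le\rho\le n$ and $\psi\in U(\delta,\rho)$, the limits in (R1)–(R3) hold within $\varepsilon'$, and the inequalities in (R2) and (R4) hold.*

*Proof.* Chebyshev's inequality gives (R1). Now condition on $(G,\theta)$. Apart from an event of probability $O(1/n)$, the coordinates of $x_u$ are independent Poisson variables with means $\theta_un_j^*B_{0j}/n$. Two peripheral nodes are dependent only through the edges joining them, whose mean number is $O(1/n)$. The covariances of the indicators $1(x_u=x)$, and of the $d_u^2$, are thus $O(1/n)$. Chebyshev's inequality gives (R2).

The sum in (R3) equals

$$\sum_{G_u\ge1}\mathrm{dev}(d_u,\mu_u)-\sum_{i\ge1}\mathrm{dev}(\kappa_i^*,E\kappa_i^*),$$

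where the mean degree $\mu_u$ is constant within each core and of order $\rho$. By (A1), the second sum has mean at most $2K$. As $n,\rho\to\infty$, the variable $(d_u-\mu_u)/\sqrt{\mu_u}$ tends to a standard normal and has bounded fourth moment. Taylor expansion, with the upper bound in (A1) for uniform integrability, gives $E\,\mathrm{dev}(d_u,\mu_u)\to1/2$.

An extra edge at $u$ changes $\mathrm{dev}(d_u,\mu_u)$ by at most $\int_{d_u}^{d_u+2}|\log(y/\mu_u)|\,dy$. This is at most $4(|d_u-\mu_u|+2)/\mu_u$ when $d_u\ge\mu_u/2$. Otherwise it is $O(\log\mu_u)$, on an event of probability exponentially small in $\mu_u$. Its mean square is therefore $O(1/\mu_u)$. By (6), the first sum has variance $O(n)$, proving (R3).

For (R4), condition also on all the $m_{ij}^*$ and $x_u$. This fixes $N(g)$ and the $\beta_{aj}$. Orient the edges within each core at random. The core endpoints of all edges are then independent and uniform in their cores.

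If $V$ is multinomial with $t$ trials and $c$ categories, then

$$E\exp\sum_l\mathrm{dev}(V_l,EV_l)\le(t+1)^c.$$

Indeed, each possible value $v$ contributes its probability under the parameter $v/t$, which is at most one. For fixed $g$, the quantity $T(g)$ is bounded by a sum of independent statistics of this form:

- for each $1\le i<j$, one for the labels at the two ends of the edges between these cores;
- for each $i\ge1$, one for the oriented edges within core $i$, since forgetting orientations only reduces the statistic, by (A1);
- for each $r$ and $j\ge1$, one for the labels at the core ends of the $Y_{rj}$ edges from cell $(0,r)$.

So $Ee^{T(g)}\le(m+1)^{k^4}$. Also $\sum_g1/N(g)$ is the number of values of $(n_a,Y_{rj})$, which is at most $\{(n+1)(2m+1)\}^{k^2}$. Since $m=O(n^2)$ with probability tending to one, Markov's inequality gives (R4). ∎

We shall show that along every regular sequence

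$$\log Z_0=o(n),\qquad n^{-1}\log Z_1\to\Gamma(\nu),\qquad\hat\psi\in U(o(1),\rho)\text{ after relabeling}.\tag{A3}$$

By (R2) and (R3), the first sum in (A2), divided by $n$, tends to the first two terms of (3). So (A3) gives $\Lambda/n\to L(\nu)$.

Theorem 1 then follows from Lemma A1. To see this, suppose that for every integer $j$ some graph with $n\ge\rho\ge j$ satisfied the conditions within $1/j$, but violated a conclusion of the theorem. These graphs would form a regular sequence contradicting (A3).

The rest of the argument is deterministic, and we pass to subsequences freely.

### A.3. Comparing Partitions

Group the assignments into *classes* with the same $(n_a,m_{ab})$. There are polynomially many classes, so each of $Z_0$ and $Z_1$ is within a polynomial factor of the contribution of its heaviest class. By (R4), any class $\mathcal C$ satisfies

$$\log|\mathcal C|+T\le\log N+O(\log n),\qquad\text{and hence }T=O(n).\tag{A4}$$

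For a sequence of classes, we may assume that $n_a/n\to y_a$ and $Y_{rj}/n\to\xi_{rj}$. Put $\xi_r=\sum_j\xi_{rj}$, and extend $S$ by $S_{0j}=S_{j0}=0$. There are only $O(n)$ edges touching the periphery, so (A1), (A4) and (R1) give

$$m_{ab}/(\rho n)\to y_ay_bS_{ij}\qquad\text{for all }a,b.\tag{A5}$$

Since $m_{(0,r)(0,s)}\le Y_{s0}$, we have $T_0\le\frac12\sum_rY_{r0}\log(m_{00}^*/Y_{r0})$. Therefore

$$T_0=O(n),\qquad\text{and }T_0=o(n)\text{ if at most one }\xi_{r0}\text{ is positive}.\tag{A6}$$

The linear terms in $T$ and $T_0$ cancel. Expanding the logarithms gives the identities

$$\ell_0(h)-\ell_0(G)=T+T_0+\sum_{a,j}m_{aj}\log\frac{\beta_{aj}n_i^*}{n_a},\tag{A7}$$

$$\ell_1(h)-\ell_1(G)=T+T_0+\sum_{a,j}m_{aj}\log\frac{\beta_{aj}\kappa_i^*}{\kappa_a}.\tag{A8}$$

### A.4. The Ordinary Fit

The core terms in the last sum of (A7) vanish. The others total at most

$$F=\sum_rY_r\log\frac{n_0^*}{n_{(0,r)}}.$$

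By (R2) and the Cauchy–Schwarz inequality, $Y_r\le(C_0n\,n_{(0,r)})^{1/2}$. So $F=O(n)$, and $F=o(n)$ if one label covers all but $o(n)$ peripheral nodes.

For any $g$,

$$\log P(A,g;\hat\gamma,\hat\omega,1)=\sum_rn_r\log\hat\gamma_r+\ell_0(h)-m-\Delta_0,\qquad\Delta_0=\frac12\sum_{ab}\mathrm{dev}(m_{ab},n_an_b\hat\omega_{rs}).$$

For the heaviest class in $Z_0$, (A4) and (A7) give

$$0\le\log Z_0\le\log N+\sum_rn_r\log\hat\gamma_r-\log\pi(G)+T_0+F-\Delta_0+O(\log n).\tag{A9}$$

Thus $\Delta_0=O(n)$. By (A1) and (A5), $\hat B_{rs}/\rho\to S_{ij}$ whenever $y_a,y_b>0$.

If one label covered a positive fraction of two true blocks, their rows in the extended matrix $S$ would therefore agree. These rows are distinct, and there are as many labels as blocks. After relabeling, then, $y_{(i,r)}=0$ for $r\ne i$.

It follows that $\log N$, $T_0$ and $F$ are all $o(n)$. Also,

$$\sum_rn_r\log\hat\gamma_r-\log\pi(G)=-n\,\mathrm{KL}\{(n_r/n)_r\|\hat\gamma\}+o(n).$$

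So (A9) yields $\log Z_0=o(n)$, $\hat\gamma\to\gamma$ and $\Delta_0=o(n)$.

It remains to locate $\hat B_{0j}$. By (R2), $m_{0j}^*/n\to\eta\lambda_j$. The mislabeled peripheral nodes carry $o(n)$ edges, by the bound on $Y_r$. If $a$ is peripheral and $b$ is a mislabeled core cell, then $m_{0j}^*\beta_{aj}\beta_{b0}=o(n)$, so $T=O(n)$ forces $m_{ab}=o(n)$. Hence $m_{(0,0)(j,j)}/n\to\eta\lambda_j$. Now $\Delta_0=o(n)$ gives $\hat B_{0j}\to\lambda_j/\gamma_j$. This proves the first and third claims of (A3).

### A.5. The Degree-Corrected Fit: Upper Bound

Put $I=\sum_jm_{0j}^*\log(m_{0j}^*/\kappa_0^*)$, so that $I/n\to\eta E\log p_0^X$. In the last sum of (A8), core $i$ contributes

$$\sum_r\kappa_a\log\frac{n_a/n_i^*}{\kappa_a/\kappa_i^*}\le0.$$

The periphery contributes $\sum_{rj}Y_{rj}\log(Y_{rj}/Y_r)-I$. Moreover,

$$\ell_1(h)-\ell_1(g)=\Delta_1=\frac12\sum_{ab}\mathrm{dev}\Big(m_{ab},\frac{m_{rs}\kappa_a\kappa_b}{\kappa_r\kappa_s}\Big).$$

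For the heaviest class in $Z_1$, (A4) therefore gives

$$0\le\log Z_1\le\log N+\log\frac{\pi(g)}{\pi(G)}+T_0+\sum_{rj}Y_{rj}\log\frac{Y_{rj}}{Y_r}-I-\Delta_1+O(\log n).\tag{A10}$$

In particular $\Delta_1=O(n)$.

*The labels used by the cores.* Say that label $r$ *serves* core $i\ge1$ if $y_{(i,r)}>0$. For such a label, set

$$q_{rj}=\sum_s\frac{m_{rs}}{\kappa_r}\,\frac{\kappa_{(j,s)}}{\kappa_s}.$$

Summing over $s$ and using (A1), we have $\mathrm{dev}(m_{aj},\kappa_aq_{rj})\le2\Delta_1$ for $a=(i,r)$. By (A5), $\kappa_a$ is of order $\rho n$ and $m_{aj}/\kappa_a\to p_{ij}$. Hence $q_{rj}\to p_{ij}$ for all $j\ge0$.

The core profiles are distinct, so each label serves at most one core. Every core is served, so at most one label serves no core. Call that label *free*.

*The cost of putting peripheral nodes in a core.* Keep only the terms of $\Delta_1$ that involve a peripheral cell. By symmetry and (A1),

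$$\Delta_1\ge\sum_{r\text{ not free}}\Big\{\frac12\mathrm{dev}(Y_{r0},Y_rq_{r0})+\sum_{j\ge1}\mathrm{dev}(Y_{rj},Y_rq_{rj})\Big\}.\tag{A11}$$

Let $r$ serve $i$. Since $\Delta_1=O(n)$, we must have $\xi_{rj}=0$ whenever $p_{ij}=0$. In particular $\xi_{r0}=0$, so $T_0=o(n)$ by (A6). By lower semicontinuity, the term for $r$ in (A11) is at least

$$n\sum_j\xi_{rj}\log\frac{\xi_{rj}}{\xi_rp_{ij}}-o(n).$$

Define $\bar q_r=p_i$ when $r$ serves $i$. For the free label put $\bar q_{rj}=\xi_{rj}/\xi_r$, or any probability vector if $\xi_r=0$. We have shown that

$$T_0+\sum_{rj}Y_{rj}\log\frac{Y_{rj}}{Y_r}-\Delta_1\le n\sum_{rj}\xi_{rj}\log\bar q_{rj}+o(n).\tag{A12}$$

*Counting assignments.* Let $\bar y_r=\sum_iy_{(i,r)}$, so that $n^{-1}\log\pi(g)\to\sum_ay_a\log\bar y_r$. For $i\ge1$, let $w_i$ be the sum of $\bar y_r$ over the labels serving $i$. Let $w_0$ and $q$ be the values of $\bar y_r$ and $\bar q_r$ at the free label. If there is none, take $w_0=0$ and any $q$.

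The count $N$ is a product of one multinomial coefficient for each core and a factor $N_0$ for the periphery. By Jensen's inequality, the limiting contribution of core $i$ to $n^{-1}\{\log N+\log\pi(g)\}$ is

$$\sum_ry_{(i,r)}\log\frac{\gamma_i\bar y_r}{y_{(i,r)}}\le\gamma_i\log w_i.\tag{A13}$$

For any $\tau>0$, expanding the product on the right shows that

$$N_0\prod_r(\bar y_r+\tau)^{n_{(0,r)}}\prod_{rj}(\bar q_{rj}+\tau)^{Y_{rj}}\le\prod_{u:G_u=0}\ \sum_r(\bar y_r+\tau)(\bar q_r+\tau)^{x_u},$$

where $\tau$ is added to every coordinate of $\bar q_r$. The logarithm of the factor for $u$ is $O(1+d_u)$, so (R2) lets us take the limit in $n$. Letting $\tau\downarrow0$ by monotone convergence then gives

$$\limsup\frac{\log N_0}n+\sum_ry_{(0,r)}\log\bar y_r+\sum_{rj}\xi_{rj}\log\bar q_{rj}\le\eta E\log\Big(w_0q^X+\sum_{i\ge1}w_ip_i^X\Big).\tag{A14}$$

Insert (A12)–(A14) in (A10), and use $n^{-1}\log\pi(G)\to\sum_{i\ge0}\gamma_i\log\gamma_i$. The resulting bound is the expression in braces in (2). Thus $\limsup n^{-1}\log Z_1\le\Gamma(\nu)$.

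### A.6. The Degree-Corrected Fit: Lower Bound

Fix $w$ and $q$ with positive entries. Consider the assignments $g$ that agree with $G$ on the cores, and give a peripheral node $u$ a label $i\ge1$ only if $p_i^{x_u}>0$. A node moved in this way has no peripheral neighbors. So, for $i,j\ge1$, the counts under $g$ are

$$m_{ij}=m_{ij}^*+Y_{ij}+Y_{ji},\quad\kappa_i=\kappa_i^*+Y_i,\quad m_{0j}=Y_{0j},\quad m_{00}=m_{00}^*=Y_{00},\quad\kappa_0=Y_0.$$

Write $\ell_1=\frac12\sum_{rs}m_{rs}\log m_{rs}-\sum_r\kappa_r\log\kappa_r$. For $x>0$ and $z\ge0$,

$$0\le(x+z)\log(x+z)-x\log x-z(1+\log x)\le z^2/x.$$

Applying this to the core counts gives

$$\ell_1(g)-\ell_1(G)\ge\sum_{i,j\ge1}Y_{ij}\log\frac{m_{ij}^*}{\kappa_i^*}+\sum_jY_{0j}\log\frac{Y_{0j}}{Y_0}-I-\sum_{i\ge1}\frac{Y_i^2}{\kappa_i^*}.$$

In the first sum, $m_{ij}^*/\kappa_i^*\to p_{ij}$, and $Y_{ij}=0$ when $p_{ij}=0$. The second sum is at least $\sum_jY_{0j}\log q_j$. The last is $O(n/\rho)$. These bounds are uniform in $g$, and $\pi(g)\ge\prod_rw_r^{n_r}$. Summing over the assignments under consideration,

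$$Z_1\ge\frac{e^{-I-o(n)}}{\pi(G)}\prod_{i\ge1}w_i^{n_i^*}\prod_{u:G_u=0}\Big(w_0q^{x_u}+\sum_{i\ge1}w_ip_i^{x_u}\Big).$$

By (R2), $\liminf n^{-1}\log Z_1$ is at least the expression in braces in (2).

Finally, mixing any $w$ and $q$ with a fraction $\tau$ of the uniform distribution lowers that expression by at most $O(\tau)$. The supremum over positive vectors is therefore $\Gamma(\nu)$. This completes the proof of (A3), and of Theorem 1. ∎
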